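\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]

\title{Recovering the order of the training data from the weights of deep neural networks: a sharp normalization threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether the order in which a neural network saw its training examples can be recovered from its final weights, when it has been trained to zero loss and its initialization is not disclosed. We consider fully connected networks of any depth with a smooth activation, width $N$ and output normalization $1/N^{\gamma}$, trained on a fixed dataset. The answer changes at $\gamma=3/4$, strictly inside the kernel regime. For $\gamma<3/4$, the law of the entire trained parameter vector is asymptotically the same in total variation for every order, batch size and stable learning rate. For $3/4<\gamma<1$ and generic data, an average over the first layer identifies the order of single-shuffle stochastic gradient descent with probability tending to one, and gives a provenance test with power tending to one under random reshuffling. Recovery extends to the mean field normalization $\gamma=1$ for small labels. The same threshold decides whether a simple unlearning procedure, which adds no noise, is indistinguishable from retraining.
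\end{abstract}

\section{Introduction}\label{S:Intro}

The weights of trained neural networks are routinely published, while the training runs that produced them usually are not. It is therefore important to know which features of a run can be read from its result. This question underlies the verification of training claims \cite{Choi}, the auditing of data deletion \cite{ThudiAudit} and the attribution of a model to its developer \cite{Kuditipudi}.

One such feature is the order of the training data. Kuditipudi et al.\ \cite{Kuditipudi} formulate model provenance as a test of independence between a model and the shuffled sequence of training examples. They prove that their tests have the stated level and measure the power experimentally. Krasheninnikov, Turner and Krueger \cite{Fresh} find that the order of fine-tuning stages can still be decoded after thirty further epochs on shuffled data, and they leave the interpretation of this persistence open. Linearized theory points the other way: a linearized network trained to zero loss reaches the same minimum norm interpolant in every order. To our knowledge, it has not been proved either that a converged network reveals the order or that it conceals it.

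In this paper we settle the question for wide networks with smooth activations. We make three contributions. First, we show that below a critical normalization no procedure can learn anything about the order, even with all the weights and unlimited computation. Second, we show that above it the order can be recovered from the first layer. Third, we deduce that the same threshold governs unlearning without added noise.

The model is the network with $L\ge1$ hidden layers of width $N$,
\begin{equation}\label{Eq:Net}
z^1=W^1x,\qquad h^l=\sigma(z^l),\qquad z^{l+1}=\frac{1}{\sqrt N}W^{l+1}h^l,\qquad f(x;\theta)=\frac{1}{N^{\gamma}}W^{L+1}h^L .
\end{equation}
Here $W^1\in\R^{N\times d}$, $W^2,\dots,W^L\in\R^{N\times N}$, $W^{L+1}\in\R^{1\times N}$, $\theta=(W^1,\dots,W^{L+1})$ and $\gamma\in[1/2,1]$. Given data $(x_a,y_a)_{a=1}^M$, all layers are trained by stochastic gradient descent (SGD) on the squared loss,
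\begin{equation}\label{Eq:SGD}
\theta_{t+1}=\theta_t+\eta N^{2\gamma-1}\big(y_{a_t}-f(x_{a_t};\theta_t)\big)\nabla_\theta f(x_{a_t};\theta_t).
\end{equation}
The value $\gamma=1/2$ is the neural tangent scaling \cite{NTK}, and $\gamma=1$ is the mean field or maximal update scaling \cite{YangHu,BordelonPehlevan}. In epoch $n$ the indices $a_t$ run through a permutation $\pi_n$ of the data. We call $\bpi=(\pi_1,\pi_2,\dots)$ the \emph{transcript}. Under \emph{single shuffle} all $\pi_n$ equal one permutation $\pi$. Under \emph{random reshuffling} they are independent and uniform.

An observer knows the architecture, the dataset and $\eta$, and receives $\theta_\infty=\lim_t\theta_t$, but not $\theta_0$. Three questions guide the analysis.
\begin{enumerate}
\item For which $\gamma$ can the observer tell two orders apart?
\item When this is possible, which statistic of the weights does it?
\item Can the observer tell that an example was learned and later removed?
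\end{enumerate}

The answers are organized by an expansion. Let $w_{i,\infty}$ be the rows of the trained first layer. For each pair of examples $a\ne b$ we construct a test function $\phi_{ab}$ such that, for $\gamma\in[3/4,1)$,
\begin{equation}\label{Eq:Informal}
\frac1N\sum_{i=1}^N\phi_{ab}(w_{i,\infty})=N^{-2(1-\gamma)}\big(\CA_{ab}+o_P(1)\big)+N^{-1/2}\mathcal G^N_{ab}.
\end{equation}
The variable $\mathcal G^N_{ab}$ comes from the initialization and is asymptotically Gaussian. The number $\CA_{ab}$ is twice the signed area swept out by the accumulated updates on examples $a$ and $b$. We prove that these areas generically determine the permutation. They dominate the noise exactly when $\gamma>3/4$.

The failure of this statistic for $\gamma<3/4$ does not exclude a better one. To exclude all statistics, we construct a transformation of the initialization that almost preserves its Gaussian law and turns the output of one training procedure \emph{exactly} into the output of another.

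The technique behind \eqref{Eq:Informal} is to expand averages over neurons in powers of $N^{-(1-\gamma)}$ and compare each order with the fluctuations of the initialization. It is due to Yu and Spiliopoulos \cite{YuSpiliopoulos}, who treat one hidden layer, and $3/4$ is the first break point in their expansion of the network output. It is also known that exchanging two gradient steps displaces the parameters by a Lie bracket \cite{Dherin,Sweeney1,Sweeney2}. The areas in \eqref{Eq:Informal} are the accumulated coefficients of these brackets.

Section \ref{S:Main} contains the assumptions and the theorems. Section \ref{S:Compare} compares them with earlier work, Section \ref{S:Discussion} discusses their meaning and scope, and Section \ref{S:Conclusions} concludes. All proofs are in the appendix. Appendix \ref{A:Bounds} collects a priori bounds, Appendix \ref{A:Hide} proves indistinguishability, Appendix \ref{A:Expand} proves \eqref{Eq:Informal}, and Appendix \ref{A:Order} shows that the areas identify the training history.

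\section{Assumptions, notation and main results}\label{S:Main}

The dataset, with $M\ge2$, and the depth are fixed as $N\to\infty$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $\ell_p$ norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. The entrywise product is $\odot$, and $\TV(X,X')\in[0,1]$ is the total variation distance between the laws of $X$ and $X'$. A subscript $a$ means evaluation at $x_a$. Define
\[
F_a(\theta)=z_a^{L+1}=N^{\gamma-1/2}f(x_a;\theta),\qquad J=DF,\qquad \hat K=JJ^\top,\qquad \beta^l_a=\partial F_a/\partial h^l_a\in\R^N .
\]

\begin{assumption}\label{As:1}
\begin{enumerate}
\item The activation $\sigma$ is smooth, and each of its derivatives of order at least one is bounded.
\item The entries of $\theta_0$ are independent standard Gaussians, independent of the transcript.
\item The inputs are unit vectors, and the matrix $K$ in \eqref{Eq:NTK} is positive definite.
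\end{enumerate}
\end{assumption}

We use one known limit theorem \cite{YangTP2}. Under parts 1 and 2, at initialization and in probability,
\begin{equation}\label{Eq:NTK}
\hat K\to K,\qquad \beta^1_a\cdot\beta^1_b\to p_{ab}=\prod_{l=2}^L\E\big[\sigma'(\mathsf z^l_a)\sigma'(\mathsf z^l_b)\big].
\end{equation}
Here $K$ is deterministic, $(\mathsf z_a^l)_a$ is the Gaussian limit of a coordinate of $(z^l_a)_a$, and $p_{ab}=1$ if $L=1$. See \cite{Carvalho} for the positivity of $K$ with non-polynomial activations. The recovery results need a second assumption.

\begin{assumption}\label{As:2}
\begin{enumerate}
\item The activation is not a polynomial, and $\sigma'>0$.
\item Any four or fewer of the inputs are linearly independent, and no two are orthogonal.
\end{enumerate}
\end{assumption}

The tanh, logistic and softplus activations qualify, as do generic inputs in dimension $d\ge4$. The condition $\sigma'>0$ is used only to ensure $p_{ab}\neq0$.

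We work with a class of procedures that contains \eqref{Eq:SGD}. Let $r_t=(y_a-f(x_a;\theta_t))_{a\le M}$ be the residual.

\begin{definition}\label{D:Rule}
A \emph{training rule} is a family of deterministic $M\times M$ matrices $(\Gamma_{ts})_{s\le t}$. It acts by
\begin{equation}\label{Eq:Rule}
u_t=\sum_{s\le t}\Gamma_{ts}r_s,\qquad \theta_{t+1}=\theta_t+N^{2\gamma-1}\sum_a u_{t,a}\nabla_\theta f(x_a;\theta_t).
\end{equation}
Its \emph{linear model}, driven by inputs $n_t\in\R^M$, is
\begin{equation}\label{Eq:Linear}
r_0=n_0,\qquad u_t=\sum_{s\le t}\Gamma_{ts}r_s,\qquad r_{t+1}=r_t-Ku_t+n_{t+1}.
\end{equation}
Write the solution of \eqref{Eq:Linear} as $u_t=\sum_{s\le t}G_{ts}n_s$. The rule is \emph{$\Lambda$-stable with retained set} $\CI\subset\{1,\dots,M\}$ if $\sup_s\sum_{t\ge s}\|G_{ts}\|\le\Lambda$ and, whenever $\sum_t|n_t|<\infty$, the solution of \eqref{Eq:Linear} satisfies
\[
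r_{t,a}\to0\quad(a\in\CI),\qquad \sum_tu_{t,a}=0\quad(a\notin\CI).
\]
\end{definition}

Stability is a property of an $M$-dimensional linear recursion and does not involve the width. The usual procedures have it.

\begin{lemma}\label{L:SGD}
Suppose that each epoch processes a partition of $\CI$ into batches, in any order. Let $u_t=\eta_tE_tr_t$, where $E_t$ is the coordinate projection onto the current batch. If $\eta_t\ge c$ and $\eta_t\|E_tKE_t\|\le2-c$ for some $c>0$, then the rule is $\Lambda$-stable with retained set $\CI$, and $\Lambda$ depends only on $K$ and $c$.
\end{lemma}

We set $\theta_\infty=0$ if the iterates do not converge. For stable rules and $\gamma<1$ this has vanishing probability, by Appendix \ref{A:Bounds}. Our first theorem says that for $\gamma<3/4$ the law of the weights asymptotically depends on the rule only through its retained set.

\begin{theorem}\label{T:Hide}
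Let Assumption \ref{As:1} hold, and fix $\gamma\in[1/2,3/4)$ and $\Lambda<\infty$. There are $C<\infty$ and $\varrho_N\to0$ such that the outputs $\theta_\infty,\theta'_\infty$ of any two $\Lambda$-stable rules with the same retained set satisfy
\[
\TV(\theta_\infty,\theta_\infty')\le C(\log N)^4N^{2\gamma-3/2}+\varrho_N .
\]
\end{theorem}

The proof is in Appendix \ref{A:Hide}. The term $\varrho_N$ is the probability of an atypical initialization.

To describe what happens for larger $\gamma$, let $\bar u_t=G_{t0}y$. These are the updates of the linear model started from $r_0=y$ with no further input. The \emph{area matrix} of the rule is
\begin{equation}\label{Eq:Area}
\CA_{ab}=\sum_{s<t}\big(\bar u_{s,a}\bar u_{t,b}-\bar u_{s,b}\bar u_{t,a}\big).
\end{equation}

\begin{theorem}\label{T:Expand}
Let Assumptions \ref{As:1} and \ref{As:2} hold. There are smooth, bounded, Lipschitz functions $\phi_{ab}:\R^d\to\R$, $a\ne b$, with standard Gaussian mean zero and depending only on $\sigma$, $L$ and the inputs, for which the following holds. Set
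\[
\hat\CA_{ab}=N^{1-2\gamma}\sum_{i=1}^N\phi_{ab}(w_{i,\infty}),\qquad \hat\CA_{aa}=0,\qquad \mathcal G^N_{ab}=N^{-1/2}\sum_{i=1}^N\phi_{ab}(w_{i,0}).
\]
For $\gamma\in[3/4,1)$, uniformly over $\Lambda$-stable rules,
\begin{equation}\label{Eq:Expand}
\hat\CA_{ab}=\CA_{ab}+N^{3/2-2\gamma}\mathcal G^N_{ab}+o_P(1).
\end{equation}
For $\gamma=1$ and labels $\tau y$, with $\CA$ still computed from $y$, we have for every $\delta>0$
\[
\lim_{\tau\downarrow0}\limsup_{N\to\infty}\P\big(|\tau^{-2}\hat\CA-\CA|>\delta\big)=0 .
\]
\end{theorem}

The proof is in Appendix \ref{A:Expand}. We now specialize to \eqref{Eq:SGD}. Let $\eta_0=1/\max_aK_{aa}$. Write $\CA^{\bpi}$ for the area matrix of a transcript and $\CA^\pi$ for that of single shuffle. Let $\hat\pi$ minimize $|\hat\CA-\CA^{\pi}|$, where the areas are computed from the labels used in training.

\begin{theorem}\label{T:Order}
Let Assumptions \ref{As:1} and \ref{As:2} hold. For all but finitely many $\eta\in(0,\eta_0)$, and for Lebesgue almost every $y\in\R^M$, the following statements hold.

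\smallskip\noindent\emph{Case 1: $\gamma\in[1/2,3/4)$.} For any law of the transcript, the law of $(\bpi,\theta_\infty)$ is within $o(1)$ in total variation of the product of its marginals. Hence any estimator of a uniformly random single shuffle succeeds with probability at most $1/M!+o(1)$, and any level $\alpha$ test of independence has power at most $\alpha+o(1)$. This case holds for all $\eta\in(0,\eta_0)$ and all $y$, under Assumption \ref{As:1} alone.

\smallskip\noindent\emph{Case 2: $\gamma=3/4$.} The outputs of any two different single shuffles satisfy $\liminf_N\TV(\theta_\infty,\theta'_\infty)>0$.

\smallskip\noindent\emph{Case 3: $\gamma\in(3/4,1)$.} Under single shuffle, $\P(\hat\pi=\pi)\to1$ for every $\pi$. Under random reshuffling, for every $\alpha>0$ there is $\delta>0$ such that the event $|\hat\CA-\CA^{\bpi}|\le\delta$ has probability at most $\alpha$ for any weights independent of $\bpi$, and has probability tending to one for the weights trained with $\bpi$.

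\smallskip\noindent\emph{Case 4: $\gamma=1$.} Under single shuffle with labels $\tau y$, we have $\lim_{\tau\downarrow0}\liminf_N\P(\hat\pi=\pi)=1$.
\end{theorem}

Finally, consider deleting the example $(x_M,y_M)$ after $n\ge2$ epochs of \eqref{Eq:SGD} with a fixed transcript. The unlearning procedure takes one step of the form \eqref{Eq:Rule} with
\begin{equation}\label{Eq:Unlearn}
u_t=-\Big(\sum_{s<t}u_{s,M}\Big)e_M ,
\end{equation}
where $e_M$ is the last coordinate vector. It then runs SGD on the remaining examples to convergence. This requires one stored scalar per example and no noise. \emph{Retraining} means SGD on the remaining examples from a fresh initialization.

\begin{theorem}\label{T:Unlearn}
Let Assumption \ref{As:1} hold and let $\eta\in(0,\eta_0)$. If $\gamma\in[1/2,3/4)$, the total variation distance between the unlearned and the retrained weights tends to zero, uniformly in $n$. If $\gamma\in(3/4,1)$ and Assumption \ref{As:2} holds, then for each $n\geq 2$ and almost every $(\eta,y)$ this distance tends to one.
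\end{theorem}

Theorems \ref{T:Order} and \ref{T:Unlearn} are proved in Appendix \ref{A:Order}.

\section{Comparisons to existing results}\label{S:Compare}

\subsection{Linearized training and its corrections}

Linearization results \cite{NTK,Lee,Lazy,LiuZhuBelkin} compare a network with its tangent model started from the same initialization. They imply that two orders lead to nearby weights at $\gamma=1/2$. This does not limit what an observer can infer, since two laws can be arbitrarily close in Euclidean distance and still be mutually singular. Moreover, the trained weights lie on the zero loss manifold, so their law has no Lebesgue density. Theorem \ref{T:Hide} gives closeness in total variation, on the largest possible range of $\gamma<1$.

Corrections to the linearized dynamics are developed in \cite{HuangYau} for $\gamma=1/2$, and in \cite{YuSpiliopoulos} for shallow networks with $\gamma\in(1/2,1)$. These works use gradient flow, or vanishing steps with independent sampling, so their coefficients do not depend on an order. Theorem \ref{T:Expand} allows constant steps, any depth and infinite training time.

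\subsection{Order effects and provenance}

The bracket calculations in \cite{Dherin,Sweeney1,Sweeney2} describe the difference between two orders started from a common checkpoint. A nonzero bracket need not be visible when that checkpoint is unknown. For example, if $L=1$ and $\sigma(z)=z$, then $\nabla F_a=H_a\theta$ for a constant symmetric matrix $H_a$. The bracket $(H_bH_a-H_aH_b)\theta$ then generates a rotation, which preserves the law of the initialization. Lemma \ref{L:Test} excludes such cancellations under Assumption \ref{As:2}.

Cases 1 and 3 of Theorem \ref{T:Order} determine, for the model \eqref{Eq:Net}, when the independence problem of \cite{Kuditipudi} can be solved from the weights. The query statistics in \cite{Kuditipudi} correlate the loss on an example with its position in the transcript. In our setting every training loss is zero, so the signal has another source. Our positive result needs access to the first layer. Our negative result also covers tests based on queries.

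\subsection{Unlearning}

Certified removal \cite{Guo} asks that the unlearned and the retrained models be close in law. The guarantees for nonconvex models in \cite{ZhangCertified,Rewind,Koloskova} obtain this by adding noise. Steps similar to \eqref{Eq:Unlearn} appear in \cite{ThudiUnroll,Melamed}, and removal through the tangent kernel appears in \cite{Golatkar}. The guarantee in \cite{Melamed} is expressed through approximate optimality conditions. The idea that the randomness already present in SGD might hide information is examined empirically in \cite{Hyland}. Theorem \ref{T:Unlearn} gives closeness in law to unmodified retraining using only the initialization, and locates the point at which this fails.

\section{Further discussion of the theoretical results}\label{S:Discussion}

\begin{itemize}
\item The threshold is not the onset of feature learning. For every $\gamma<1$ the tangent kernel is asymptotically constant during training, by Lemmas \ref{L:Net} and \ref{L:Dyn}. The kernel regime therefore splits into a part in which the weights forget the order and a part in which they keep it.
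\item For $\gamma\in(3/4,1)$, further training on the same data does not erase the signal. The areas stop changing as the residual vanishes. This gives one rigorous mechanism for persistence of the kind seen in \cite{Fresh}. We do not claim that it is the mechanism in their experiments.
\item Recovery does not rely on exact arithmetic. Since $\phi_{ab}$ is Lipschitz, \eqref{Eq:Expand} is unchanged if each $w_{i,\infty}$ is rounded with error $o(N^{-2(1-\gamma)})$.
\item Theorem \ref{T:Hide} concerns converged weights. If training stops early, the remaining residual can itself carry information about the order. For the same reason the fine-tuning in Theorem \ref{T:Unlearn} runs to convergence, and we claim no computational saving over retraining.
\item We do not determine the limiting distance at $\gamma=3/4$, and at $\gamma=1$ we treat only small labels.
\end{itemize}

\section{Conclusions}\label{S:Conclusions}

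We determined when a wide, smooth network of any depth, trained to zero loss from an undisclosed initialization, reveals the order of its training data. The order enters the distribution of the neurons at size $N^{-2(1-\gamma)}$ and competes with sampling noise of size $N^{-1/2}$. Below $\gamma=3/4$ no statistic detects it, and above $\gamma=3/4$ an average over the first layer does. Growing datasets, other losses and nonsmooth activations such as ReLU remain open.

\appendix

\section{A Priori Bounds for the Network and the Training Dynamics}\label{A:Bounds}

Put $R=N^{\gamma-1/2}$, $\rho_t=Rr_t$, $v_t=Ru_t$ and $A_t=\sum_{s<t}v_s$. With $J_t=J(\theta_t)$, the rule \eqref{Eq:Rule} becomes
\begin{equation}\label{Eq:Scaled}
\rho_t=Ry-F(\theta_t),\qquad v_t=\sum_{s\le t}\Gamma_{ts}\rho_s,\qquad \theta_{t+1}=\theta_t+J_t^\top v_t .
\end{equation}
Thus $\gamma$ and the labels enter only through $Ry$. Quantities without an argument are evaluated at the initial point $\theta=\theta_0$. Constants $C$ may depend on $\sigma$, $L$, the data and $\Lambda$, and $N$ is taken large. We use
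\[
S^l_a=\diag\sigma'(z^l_a),\qquad Z^l_a=D_\theta z^l_a,\qquad g^l_a=S^l_a\beta^l_a,\qquad g_a^{L+1}=1,\qquad H_a=D^2F_a .
\]
Backpropagation gives
\begin{equation}\label{Eq:Back}
\beta^l_a=N^{-1/2}(W^{l+1})^\top g^{l+1}_a,\qquad \nabla_{W^1}F_a=g^1_ax_a^\top,\qquad \nabla_{W^{l+1}}F_a=N^{-1/2}g^{l+1}_a(h^l_a)^\top .
\end{equation}

\subsection{Bounds for the Derivatives}

Define
\[
\kappa_\theta=N^{-1/2}+\max_{l,a}|\beta^l_a|_\infty,\qquad
m(\delta)=N^{-1/2}\delta+\max_{l,a}\min\big\{|\beta_a^l|_\infty\,\delta,\ |\beta^l_a|_8\,\delta^{3/4}\big\}.
\]
Note that $m(\delta)\le\kappa_\theta\delta$ and that $m(s\delta)\le s\,m(\delta)$ for $s\ge1$. Controlling $\|H_a\|$ through $|\beta_a^l|_\infty$ follows \cite{LiuZhuBelkin}.

\begin{lemma}\label{L:Net}
Suppose $\|W^l\|\le4\sqrt N$ for all $l$, and $\delta=|\theta'-\theta|\le\sqrt N$. Let $\Delta$ denote the change from $\theta$ to $\theta'$. For $l\le L$ and all $a$:
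\begin{enumerate}
\item At $\theta'$ we have $N^{-1/2}|h^l_a|+\|Z^l_a\|+|\beta^l_a|+\|J\|\le C$. Also $|\Delta z^l_a|\le C\delta$.
\item $|\Delta\beta^l_a|+|\Delta g^l_a|+\|\Delta J\|\le Cm(\delta)$.
\item $\|H_a\|\le C\kappa_\theta$, $\|H_a\|_{\HS}\le C\kappa_\theta\sqrt N$ and $\|\Delta H_a\|_{\HS}\le C\kappa_\theta\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $a$. For a direction $\dot\theta=(\dot W^l)_l$,
\begin{equation}\label{Eq:Forward}
Z^1\dot\theta=\dot W^1x,\qquad Z^{l+1}\dot\theta=N^{-1/2}\dot W^{l+1}h^l+N^{-1/2}W^{l+1}S^lZ^l\dot\theta .
\end{equation}
Part 1 follows by induction over the layers from \eqref{Eq:Net}, \eqref{Eq:Back} and \eqref{Eq:Forward}.

If $\varphi$ is bounded and Lipschitz, then $|\Delta\varphi(z^l)|_{8/3}\le C|\Delta z^l|^{3/4}$. H\"older's inequality gives, for every vector $v$,
\begin{equation}\label{Eq:Holder}
|v\odot\Delta\varphi(z^l)|\le C\min\{|v|_\infty\,\delta,\ |v|_8\,\delta^{3/4}\}.
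\end{equation}
Hence $|\Delta g^l|\le C|\Delta\beta^l|+Cm(\delta)$. Also $|\Delta\beta^l|\le CN^{-1/2}\delta+C|\Delta g^{l+1}|$. Downward induction and \eqref{Eq:Back} prove part 2.

Let $T^l=\diag(\beta^l\odot\sigma''(z^l))$ and $Y^l\dot\theta=N^{-1/2}(\dot W^{l+1})^\top g^{l+1}$. Differentiating \eqref{Eq:Net} twice along a line gives
\[
H=\sum_{l=1}^L\Big[(Z^l)^\top T^lZ^l+(Y^l)^\top S^lZ^l+(Z^l)^\top S^lY^l\Big].
\]
We have $\|T^l\|+\|Y^l\|\le C\kappa_\theta$, and $H$ has rank at most $3LN$. This proves the first two bounds of part 3.

The map $\dot W\mapsto N^{-1/2}\dot W\Delta h^l$ has Hilbert--Schmidt norm $|\Delta h^l|$, and $\|\Delta S^l\|_{\HS}\le C\delta$. So \eqref{Eq:Forward} gives $\|\Delta Z^l\|_{\HS}\le C\delta$. By part 2 and \eqref{Eq:Holder}, both $\|\Delta T^l\|_{\HS}$ and $\|\Delta Y^l\|_{\HS}=|\Delta g^{l+1}|$ are at most $C\kappa_\theta\delta$. In each product in $H$, change the factor $T^l$ or $Y^l$ last. Every resulting difference has Hilbert--Schmidt norm at most $C\kappa_\theta\delta$.
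\end{proof}

\subsection{Convergence of the Iterates}

\begin{lemma}\label{L:Dyn}
There is $c_0\in(0,\lambda_{\min}(K)/2]$ with the following property. Suppose $\|W^l\|\le4\sqrt N$ for all $l$, and
\[
\varpi:=\|\hat K-K\|+m(|\rho_0|)\le c_0 .
\]
Then for every $\Lambda$-stable rule with retained set $\CI$ the iterates converge, $F_a(\theta_\infty)=Ry_a$ for $a\in\CI$, and $A_{\infty,a}=0$ for $a\notin\CI$. Moreover, for all $t\le\infty$,
\begin{gather*}
\sum_s|v_s|+|\theta_t-\theta|\le C|\rho_0|,\qquad \sum_s|v_s-G_{s0}\rho_0|\le C\varpi|\rho_0|,\\
|\theta_t-\theta-J^\top A_t|\le Cm(|\rho_0|)\,|\rho_0| .
\end{gather*}
\end{lemma}

\begin{proof}
Let $\tilde J_t$ be the average of $J$ over the segment from $\theta_t$ to $\theta_{t+1}$. The pair $(\rho_t,v_t)$ solves \eqref{Eq:Linear} with $n_0=\rho_0$ and $n_{t+1}=(K-\tilde J_tJ_t^\top)v_t$.

Assume that $\sum_{s\le t}|v_s|\le2\Lambda|\rho_0|$, which is true for $t=0$. Since $|\rho_0|\le c_0\sqrt N$, for small $c_0$ Lemma \ref{L:Net} keeps $\theta_0,\dots,\theta_{t+1}$ in a ball around $\theta$ of radius $C|\rho_0|\le\sqrt N$. For $\theta',\theta''$ in this ball, and $c_0$ small,
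\begin{equation}\label{Eq:Gain}
\|K-J(\theta')J(\theta'')^\top\|\le C\varpi\le\frac1{2\Lambda}.
\end{equation}
Therefore $\sum_{s\le t+1}|v_s|\le\Lambda\sum_{s\le t+1}|n_s|\le2\Lambda|\rho_0|$, which closes the induction.

It follows that $\sum_{t\ge1}|n_t|\le C\varpi|\rho_0|$. Definition \ref{D:Rule} now gives all the claims except the last bound. That bound follows from $\theta_t-\theta-J^\top A_t=\sum_{s<t}(J_s-J)^\top v_s$.
\end{proof}

\subsection{Typical Initializations}

With probability tending to one, $\|W^l\|\le3\sqrt N$ for all $l$. By \eqref{Eq:Back} and the identity $Z_b^l\nabla F_a=Z^l_b(Z^L_a)^\top S^L_a\beta^L_a$, we have the following property.

\begin{quote}
(G) Given $W^1,\dots,W^L$ with norms at most $3\sqrt N$, each of the vectors $\beta^l_a$ and $Z^l_b\nabla F_a$, $l\le L$, is the image of the standard Gaussian vector $(W^{L+1})^\top$ under a fixed matrix of norm at most $CN^{-1/2}$.
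\end{quote}

Under the same conditioning, $F_a$ is a centered Gaussian with bounded variance. Put $\kappa=N^{-1/2}\log N$, and let $\Omega$ be the closed set on which, for all $l$ and $a$,
\[
\|W^l\|\le3\sqrt N,\qquad |\beta^l_a|_\infty\le\kappa,\qquad |F_a|\le\log N,\qquad \|\hat K-K\|\le c_0/4 .
\]
By (G), a union bound and \eqref{Eq:NTK}, we have $\varrho_N:=\P(\theta\notin\Omega)\to0$.

\subsection{Proof of Lemma \ref{L:SGD}}

The coordinates in $\CI$ form a closed system, and $u_{t,a}=0$ for $a\notin\CI$. So we may assume that $\CI$ contains all indices. A step of \eqref{Eq:Linear} without input satisfies
\[
r_{t+1}^\top K^{-1}r_{t+1}\le r_t^\top K^{-1}r_t-c^2|E_tr_t|^2 .
\]
If the quadratic form does not decrease during an epoch, then $r_t$ is constant on that epoch and vanishes on every batch, so it is zero. There are finitely many ordered partitions, and the step sizes lie in a compact set. Hence every epoch contracts the form by a uniform factor. The response of $(r_t,u_t)$ to a single input therefore decays geometrically, uniformly in the time of the input. This proves the lemma. \qed

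\section{Proof of Theorem \ref{T:Hide}: Indistinguishability of Training Rules}\label{A:Hide}

Let $\gamma<3/4$, and put
\[
\bar R=R+\log N,\qquad \omega=\kappa\bar R^2\log N\le C(\log N)^4N^{2\gamma-3/2}.
\]
Let $\Omega^+=\{\theta:\operatorname{dist}(\theta,\Omega)<3\}$. By Lemma \ref{L:Net}, on $\Omega^+$ we have $\kappa_\theta\le C\kappa$, $|F|\le C\log N$ and $\|\hat K-K\|\le c_0/2$. So $|\rho_0|\le C\bar R$, and Lemma \ref{L:Dyn} applies. For $\theta\in\Omega^+$ and $|\theta'-\theta|\le C\bar R$,
\begin{equation}\label{Eq:Ball}
\begin{gathered}
\|H_a\|\le C\kappa,\qquad \|H_a(\theta')\|_{\HS}\le C\log N,\\
\|J(\theta')-J\|+\|H_a(\theta')-H_a\|_{\HS}+\|H_a(\theta')\|\le C\kappa\bar R .
\end{gathered}
\end{equation}
Write $H[v]=\sum_av_aH_a$. Let $\hat K^+$ be the inverse of the $\CI\times\CI$ block of $\hat K$, padded with zeros. It is bounded, and its derivative in $\theta$ has norm at most $C\kappa$. Matrix errors $O(\cdot)$ in this appendix are in Hilbert--Schmidt norm. For matrices of rank at most $M$, this norm is equivalent to the operator norm.

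\subsection{The Training Map and Its Derivative}

\begin{lemma}\label{L:Map}
The map $\theta\mapsto\theta_\infty$ is locally Lipschitz on $\Omega^+$, and
\begin{align}
\theta_\infty&=\theta+J^\top\hat K^+\rho_0+O(\omega),\label{Eq:Map0}\\
D\theta_\infty&=\Id+H[\hat K^+\rho_0]-J^\top\hat K^+J+O(\omega)\quad\text{almost everywhere}.\label{Eq:Map1}
\end{align}
\end{lemma}

\begin{proof}
Summing the increments of $\rho_t$ gives $\rho_\infty=\rho_0-\hat KA_\infty+O(\kappa\bar R^2)$. The vector $\rho_\infty$ vanishes on $\CI$, and $A_\infty$ vanishes off $\CI$. Multiplying by $\hat K^+$ gives
\begin{equation}\label{Eq:Ainf}
A_\infty=\hat K^+\rho_0+O(\kappa\bar R^2).
\end{equation}
Together with Lemma \ref{L:Dyn}, this proves \eqref{Eq:Map0}.

Let $D_t$, $V_t$ and $\mathsf E_t=-J_tD_t$ be the derivatives of $\theta_t$, $v_t$ and $\rho_t$ with respect to $\theta$. With $B_t=\sum_av_{t,a}H_a(\theta_t)$,
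\begin{equation}\label{Eq:Tangent}
D_{t+1}=D_t+B_tD_t+J_t^\top V_t .
\end{equation}
The pair $(\mathsf E_t,V_t)$ solves \eqref{Eq:Linear} column by column. The inputs are $-J$ at time zero and
\[
(K-J_{t+1}J_t^\top)V_t-(J_{t+1}-J_t+J_{t+1}B_t)D_t
\]
at time $t+1$. By \eqref{Eq:Ball}, $\|J_{t+1}-J_t\|+\|B_t\|\le C\kappa\bar R|v_t|$. Set $\mathsf d_t=\max_{s\le t}\|D_s\|$ and $\mathsf v_t=\sum_{s\le t}\|V_s\|$. Stability, \eqref{Eq:Gain} and \eqref{Eq:Tangent} give
\[
\mathsf v_t\le C+\tfrac12\mathsf v_t+C\kappa\bar R^2\mathsf d_t,\qquad \mathsf d_t\le1+C\kappa\bar R^2\mathsf d_t+C\mathsf v_t .
\]
Since $\kappa\bar R^2\to0$, both sequences are bounded by $C$. Thus $D_t$ converges pointwise and boundedly on $\Omega^+$. It follows that $\theta_\infty$ is locally Lipschitz, with weak derivative $D_\infty=\lim_tD_t$.

The inputs above are summable. So the rows of $\mathsf E_\infty$ in $\CI$ vanish, as do the rows of $V=\sum_tV_t$ outside $\CI$. Summing increments gives $\mathsf E_\infty=-J-\hat KV+O(\kappa\bar R^2)$. Hence $V=-\hat K^+J+O(\kappa\bar R^2)$, and
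\[
\sum_tJ_t^\top V_t=-J^\top\hat K^+J+O(\omega).
\]
Next, \eqref{Eq:Ball} and \eqref{Eq:Tangent} give $\|D_t-\Id\|_{\HS}\le C\bar R\log N$. Therefore, for $t\le\infty$,
\begin{equation}\label{Eq:HD}
H_a(\theta_t)D_t-H_a=(H_a(\theta_t)-H_a)D_t+H_a(D_t-\Id)=O(\kappa\bar R\log N).
\end{equation}
Using this and \eqref{Eq:Ainf},
\[
\sum_tB_tD_t=H[A_\infty]+O(\omega)=H[\hat K^+\rho_0]+O(\omega).
\]
Summing \eqref{Eq:Tangent} proves \eqref{Eq:Map1}.
\end{proof}

\subsection{An Invertible Extension of the Training Map}

Training collapses the directions that change the outputs on $\CI$. We restore them by storing the initial output in the normal space of the zero loss manifold. Define
\[
\lambda(\theta)=\hat K^+F(\theta),\qquad \Xi(\theta)=\theta_\infty+J(\theta_\infty)^\top\lambda(\theta),
\]
and define $\Xi'$ in the same way for the second rule.

\begin{lemma}\label{L:Xi}
\begin{enumerate}
\item On $\Omega^+$ we have $|\Xi-\Xi'|\le C\omega$.
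\item For every $\theta^*\in\Omega$ there is a matrix $Q$ with $\|Q-\Id\|\le C\kappa R$ such that $D\Xi=Q+O(\omega)$ and $D\Xi'=Q+O(\omega)$ almost everywhere on $\{|\theta-\theta^*|<3\}$.
\item If $\theta\in\Omega$, $|\vartheta-\theta|\le1$ and $\Xi(\vartheta)=\Xi'(\theta)$, then $\theta_\infty(\vartheta)=\theta_\infty'(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\lambda|\le C\log N$, $D\lambda=\hat K^+J+O(\kappa\log N)$ and $\hat K^+\rho_0+\lambda=R\hat K^+y$. Lemma \ref{L:Map}, \eqref{Eq:Ball} and \eqref{Eq:HD} give
\[
\Xi=\theta+RJ^\top\hat K^+y+O(\omega),\qquad D\Xi=\Id+H[R\hat K^+y]+O(\omega).
\]
The main terms do not depend on the rule, which proves part 1. On $\{|\theta-\theta^*|<3\}$, the matrix $H[R\hat K^+y]$ varies by $O(R\kappa\log N)=O(\omega)$. Part 2 follows by taking $Q$ to be the value of $\Id+H[R\hat K^+y]$ at $\theta^*$.

For part 3, let $p=\theta_\infty(\vartheta)$ and $p'=\theta'_\infty(\theta)$. The hypothesis gives
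\[
|p-p'|^2=\lambda(\theta)^\top J(p')(p-p')-\lambda(\vartheta)^\top J(p)(p-p').
\]
Both vectors $\lambda$ are supported on $\CI$, where $F_a(p)=F_a(p')=Ry_a$. The segment from $p$ to $p'$ lies within $C\bar R$ of $\theta$. Taylor's theorem and \eqref{Eq:Ball} bound the right side by $C\kappa\bar R\log N\,|p-p'|^2$. The coefficient tends to zero, so $p=p'$.
\end{proof}

\subsection{Proof of Theorem \ref{T:Hide}}

We need a standard quantitative form of the Gaussian change of variables, whose Hilbert--Schmidt condition goes back to Ramer \cite{Ramer}.

\begin{lemma}\label{L:Gauss}
Let $\theta$ be a standard Gaussian vector in any finite dimension. Let $U$ be a Lipschitz vector field with $|U|\le s$ and $\|DU\|_{\HS}\le s\le1/2$ almost everywhere. Then $\TV(\theta+U(\theta),\theta)\le s$.
\end{lemma}

\begin{proof}
The map $\Id+U$ is a bi-Lipschitz bijection. By a change of variables and Gaussian integration by parts, the relative entropy of $\theta+U(\theta)$ with respect to $\theta$ is
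\[
\E\big[\tfrac12|U|^2+\theta\cdot U-\log\det(\Id+DU)\big]=\E\big[\tfrac12|U|^2+\tr DU-\log\det(\Id+DU)\big].
\]
This is at most $s^2/2+\sum_{k\ge2}s^k/k\le3s^2/2$. Apply Pinsker's inequality.
\end{proof}

Suppose $|\theta-\theta^*|<2$ for some $\theta^*\in\Omega$. By Lemma \ref{L:Xi}, the maps $\Xi-\Id$ and $\Xi'-\Id$ are $\frac12$-Lipschitz on the ball of radius $3$ around $\theta^*$. Hence
\[
\vartheta\mapsto\vartheta-\Xi(\vartheta)+\Xi'(\theta)
\]
is a contraction of the closed unit ball around $\theta$ into itself. Its fixed point $T(\theta)$ does not depend on $\theta^*$, and
\[
\Xi(T(\theta))=\Xi'(\theta),\qquad |T(\theta)-\theta|\le C\omega .
\]
The map $T$ is locally bi-Lipschitz, so the chain rule holds almost everywhere. It gives
\[
DT-\Id=D\Xi(T(\theta))^{-1}\big[D\Xi'(\theta)-D\Xi(T(\theta))\big]=O(\omega).
\]

Let $\chi=(1-\operatorname{dist}(\cdot,\Omega))_+$ and $U=\chi\cdot(T-\Id)$, extended by zero. Then $|U|+\|DU\|_{\HS}\le C\omega$ almost everywhere. By part 3 of Lemma \ref{L:Xi},
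\[
\theta_\infty'(\theta)=\theta_\infty(\theta+U(\theta))\qquad\text{for all }\theta\in\Omega .
\]
Applying a measurable map cannot increase total variation. Lemma \ref{L:Gauss} therefore gives $\TV(\theta_\infty,\theta'_\infty)\le C\omega+\varrho_N$. \qed

\section{Proof of Theorem \ref{T:Expand}: Second Order Expansion of the First Layer}\label{A:Expand}

We study \eqref{Eq:Scaled} along any sequence of pairs $(N,R)$ such that
\begin{equation}\label{Eq:Regime}
N\to\infty,\qquad R\ge N^{1/4},\qquad \epsilon:=R/\sqrt N\to0 .
\end{equation}
For a standard Gaussian $w\in\R^d$, write $\sigma_j=\sigma(w\cdot x_j)$, and similarly $\sigma'_j$ and $\sigma_j''$. Put $\partial_j=x_j\cdot\nabla_w$ and $w_i=w_{i,0}$.

\subsection{Construction of the Test Functions}

\begin{lemma}\label{L:Test}
For $a\ne b$ there is $\phi\in C_c^\infty(\R^d)$ such that, for all $j,k\le M$,
\begin{gather}
\E[\sigma_j\sigma_k'\,\partial_k\phi]=0,\qquad \E[\sigma_j'\sigma_k'\,\partial_j\partial_k\phi]=0,\label{Eq:Test0}\\
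p_{jk}\,(x_j\cdot x_k)\,\E[\sigma_j'\sigma_k''\,\partial_k\phi]=\mathbf 1_{(j,k)=(a,b)}-\mathbf 1_{(j,k)=(b,a)}.\label{Eq:Test1}
\end{gather}
\end{lemma}

\begin{proof}
The three families of expectations define a linear map from $C_c^\infty$ to $\R^{3M^2}$. A vector is in its range if and only if it is orthogonal to every linear relation among them. Suppose, then, that for all $\phi$,
\[
\sum_{j,k}\E\big[\lambda_{jk}\sigma_j'\sigma_k''\partial_k\phi+\lambda'_{jk}\sigma_j\sigma_k'\partial_k\phi+\lambda''_{jk}\sigma_j'\sigma_k'\partial_j\partial_k\phi\big]=0 .
\]
Since $p_{ab}(x_a\cdot x_b)$ is nonzero and symmetric in $a,b$, it suffices to show that $\lambda_{ab}=\lambda_{ba}$.

Integrate by parts using the commuting adjoints $\partial_k^*=w\cdot x_k-\partial_k$. We obtain a sum of smooth functions of the pairs $(w\cdot x_j,w\cdot x_k)$ that vanishes identically. Let $\CN\varphi(s)=s\varphi'(s)-\varphi''(s)$. The terms with $\{j,k\}=\{a,b\}$ add up to $q(w\cdot x_a,w\cdot x_b)$, where
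\begin{align*}
q(s,t)={}&\lambda_{ab}\,\sigma'(s)\,\CN\sigma'(t)+\lambda_{ba}\,\CN\sigma'(s)\,\sigma'(t)\\
&+\lambda'_{ab}\,\sigma(s)\,\CN\sigma(t)+\lambda'_{ba}\,\CN\sigma(s)\,\sigma(t)+q_0(s,t),
\end{align*}
and $q_0(s,t)=q_0(t,s)$.

Any other set $\{j,k\}$ omits one of $a,b$, say $b$. By Assumption \ref{As:2} there is a vector orthogonal to $x_j,x_k,x_a$ whose inner product with $x_b$ is one. Differentiating along it removes the terms indexed by $\{j,k\}$ and acts on $q$ as $\partial_t$. Doing this for all other sets shows that $\partial_s^i\partial_t^nq=0$ on $\R^2$ whenever $i,n\ge M^2$.

Let $\mathsf z$ be a standard Gaussian and put $s_n=\E\sigma^{(n)}(\mathsf z)$. Up to normalization, these are the Hermite coefficients of $\sigma$. We have $\E(\CN\varphi)^{(n)}(\mathsf z)=n\E\varphi^{(n)}(\mathsf z)$. Apply $\partial_s^i\partial_t^n$ to $q(s,t)-q(t,s)$ and integrate against two independent standard Gaussians. This gives
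\[
(n-i)\big[(\lambda_{ab}-\lambda_{ba})s_{i+1}s_{n+1}+(\lambda'_{ab}-\lambda'_{ba})s_is_n\big]=0,\qquad i,n\ge M^2 .
\]
As $\sigma$ is not a polynomial, we can fix $i\ge M^2$ with $s_{i+1}\ne0$. If $\lambda_{ab}\ne\lambda_{ba}$, there is a real $\mu$ with $s_{n+1}=\mu s_n$ for all $n>i$. By completeness of the Hermite polynomials, $\sigma^{(i+2)}=\mu\sigma^{(i+1)}$. A bounded solution of $\varphi'=\mu\varphi$ on $\R$ is constant. So $\sigma$ is a polynomial, which is a contradiction.
\end{proof}

We set $\phi_{ab}=\phi-\E\phi(w)$. The centering does not affect \eqref{Eq:Test0} or \eqref{Eq:Test1}. Below we write $\phi$ for $\phi_{ab}$.

\subsection{Evolution of the Empirical Average}

Define the vectors
\[
\zeta^1_k=(\partial_k\phi(w_i))_{i\le N},\qquad \zeta^{l+1}_k=N^{-1/2}W^{l+1}S^l_k\zeta^l_k ,
\]
and the coefficients
\begin{equation}\label{Eq:Coef}
\mathcal C_{jk}=\sum_{l=1}^L\zeta^l_k\cdot\Big[\beta^l_k\odot\sigma''(z^l_k)\odot Z^l_k\nabla F_j+\frac{g^{l+1}_j\cdot g^{l+1}_k}{N}\,S^l_kh^l_j\Big].
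\end{equation}
For a bounded function $\varphi$ on $\R^d$, put $\langle\varphi\rangle_{jk}=\sum_i\beta^1_{j,i}\beta^1_{k,i}\varphi(w_i)$.

\begin{lemma}\label{L:Evolution}
Under \eqref{Eq:Regime}, uniformly over $\Lambda$-stable rules,
\[
\sum_i\big[\phi(w_{i,\infty})-\phi(w_i)\big]=\sum_{j,k}\Big[\mathcal C_{jk}\sum_{s<t}v_{s,j}v_{t,k}+\tfrac12A_{\infty,j}A_{\infty,k}\langle\sigma'_j\sigma'_k\partial_j\partial_k\phi\rangle_{jk}\Big]+o_P(R^2).
\]
\end{lemma}

\begin{proof}
Given $W^1,\dots,W^l$, the entries of $\zeta^{l+1}_k$ are centered Gaussians with variance at most $C|\zeta_k^l|^2/N$. Together with (G), this gives $\zeta_k^{L+1}=O_P(1)$ and, for $l\le L$ and $2\le p\le8$,
\begin{equation}\label{Eq:Moments}
|\beta^l_k|_p+|Z^l_k\nabla F_j|_p=O_P(N^{1/p-1/2}),\qquad |\zeta^l_k|_p=O_P(N^{1/p}).
\end{equation}
On $\Omega$ we have $|\rho_0|\le CR$, so $m(|\rho_0|)=O_P(\epsilon^{3/4})$. Thus Lemma \ref{L:Dyn} applies with probability tending to one. All the random constants below depend only on $\theta$ and $\Lambda$. In particular, the bounds are uniform in $t\le\infty$ and in the rule.

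\emph{The forward pass.} Fix $k$ and $t$, and drop the index $k$. Primes on $\beta$ and $g$ denote evaluation at $\theta_t$, and $\Delta$ denotes the change from $\theta$ to $\theta_t$. Let $\dot\theta=J^\top A_t$ and $\dot z^l=Z^l\dot\theta$. By Lemma \ref{L:Dyn} and \eqref{Eq:Moments},
\[
|\Delta\theta-\dot\theta|=O_P(\epsilon^{3/4}R),\qquad |\dot z^l|_4^2=O_P(\epsilon R).
\]
For $\varphi\in\{\sigma,\sigma'\}$, Taylor's theorem gives
\[
|\Delta\varphi(z^l)-\varphi'(z^l)\odot\dot z^l|\le C|\Delta z^l-\dot z^l|+C|\dot z^l|_4^2 .
\]
We also have $\Delta z^1-\dot z^1=(\Delta W^1-\dot W^1)x$ and
\[
\Delta z^{l+1}-\dot z^{l+1}=N^{-1/2}\big[W^{l+1}(\Delta h^l-S^l\dot z^l)+\Delta W^{l+1}\Delta h^l+(\Delta W^{l+1}-\dot W^{l+1})h^l\big].
\]
Induction over $l$ shows that
\begin{equation}\label{Eq:Lin}
|\Delta z^l-\dot z^l|+|\Delta\sigma'(z^l)-\sigma''(z^l)\odot\dot z^l|=O_P(\epsilon^{3/4}R).
\end{equation}

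\emph{The backward pass.} By \eqref{Eq:Back} and the definition of $\zeta^{l+1}$, we have the exact identity
\[
g'^{\,l}\cdot\zeta^l-g'^{\,l+1}\cdot\zeta^{l+1}=\beta'^{\,l}\cdot\big(\Delta\sigma'(z^l)\odot\zeta^l\big)+N^{-1/2}g'^{\,l+1}\cdot\Delta W^{l+1}S^l\zeta^l .
\]
We make four replacements on the right. By Lemma \ref{L:Net} and \eqref{Eq:Holder}, replacing $\beta'^{\,l}$ by $\beta^l$ costs
\[
O_P(\epsilon^{3/4})\,|\zeta^l|_8\,R^{3/4}=O_P(\epsilon^{1/2}R).
\]
Replacing $g'^{\,l+1}$ by $g^{l+1}$, and then $\Delta W^{l+1}$ by $\dot W^{l+1}$, costs $O_P(\epsilon^{3/4}R)$. So does replacing $\Delta\sigma'(z^l)$ by $\sigma''(z^l)\odot\dot z^l$, by \eqref{Eq:Lin} and the bound $|\beta^l\odot\zeta^l|\le|\beta^l|_4|\zeta^l|_4=O_P(1)$. Summing over $l$ and using \eqref{Eq:Back} for $\dot W^{l+1}$ gives
\begin{equation}\label{Eq:Psi}
g^1_k(\theta_t)\cdot\zeta^1_k=\zeta^{L+1}_k+\sum_jA_{t,j}\,\mathcal C_{jk}+O_P(\epsilon^{1/2}R).
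\end{equation}

\emph{The first layer.} We have $w_{i,\infty}-w_i=\sum_{t,k}v_{t,k}\,g^1_{k,i}(\theta_t)\,x_k$. Hence \eqref{Eq:Psi} gives
\[
\sum_i\nabla\phi(w_i)\cdot(w_{i,\infty}-w_i)=\sum_{j,k}\mathcal C_{jk}\sum_{s<t}v_{s,j}v_{t,k}+O_P(R+\epsilon^{1/2}R^2).
\]
Write $w_{i,\infty}-w_i=\dot w_i+\tilde w_i$, with $\dot w_i=\sum_jA_{\infty,j}\,g^1_{j,i}\,x_j$. Then
\[
\sum_i|\dot w_i|^2=O_P(R^2),\qquad \sum_i|\dot w_i|^3=O_P(\epsilon R^2),\qquad \sum_i|\tilde w_i|^2=O_P(\epsilon^{3/2}R^2).
\]
By Taylor's theorem, $\phi(w_{i,\infty})-\phi(w_i)$ equals
\[
\nabla\phi(w_i)\cdot(w_{i,\infty}-w_i)+\tfrac12\dot w_i^\top D^2\phi(w_i)\dot w_i+O\big(|\dot w_i|^3+|\dot w_i||\tilde w_i|+|\tilde w_i|^2\big).
\]
Summing over $i$ proves the lemma.
\end{proof}

\subsection{Convergence of the Coefficients}

The next proof uses Gaussian conditioning, as in the analysis of the tangent kernel in \cite{Arora,YangTP2}.

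\begin{lemma}\label{L:Coef}
For bounded measurable $\varphi$, we have $\langle\varphi\rangle_{jk}\to p_{jk}\E\varphi(w)$ in probability. Moreover,
\[
\mathcal C_{jk}\to p_{jk}(x_j\cdot x_k)\E[\sigma'_j\sigma''_k\partial_k\phi]\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
For $L=1$, the first claim is the law of large numbers. Let $L\ge2$. Let $\Pi$ be the orthogonal projection onto the span of $h^1_1,\dots,h^1_M$, and let $\CF$ be generated by $W^1$, $W^2\Pi$ and $W^3,\dots,W^{L+1}$. For $l\ge2$, the vectors $z^l$, $\beta^l$ and $g^l$ at all training inputs are $\CF$-measurable.

Let $W'$ be an independent copy of $W^2$. The matrix $\tilde W=W^2(\Id-\Pi)+W'\Pi$ is standard Gaussian and independent of $\CF$. Put $\tilde\beta_j=N^{-1/2}\tilde W^\top g^2_j$. Since $\Pi$ has rank at most $M$, property (G) and the Gaussian law of $\tilde\beta_j$ give
\[
|\beta^1_j-\tilde\beta_j|=|\Pi\beta^1_j-\Pi\tilde\beta_j|=O_P(N^{-1/2}).
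\]
Given $\CF$, the pairs $(\tilde\beta_{j,i},\tilde\beta_{k,i})$ are independent Gaussians. Chebyshev's inequality yields
\[
\langle\varphi\rangle_{jk}=(g^2_j\cdot g^2_k)\,\frac1N\sum_i\varphi(w_i)+O_P(N^{-1/2}).
\]
Taking $\varphi=1$ and using \eqref{Eq:NTK} shows that $g^2_j\cdot g^2_k\to p_{jk}$. The first claim follows.

For any $L$, we have $Z^1_k\nabla F_j=(x_j\cdot x_k)g^1_j$. So the term $l=1$ in \eqref{Eq:Coef} is
\[
(x_j\cdot x_k)\langle\sigma'_j\sigma''_k\partial_k\phi\rangle_{jk}+(g^2_j\cdot g^2_k)\,\frac1N\sum_i(\sigma_j\sigma'_k\partial_k\phi)(w_i).
\]
By the first claim and \eqref{Eq:Test0}, it converges to the stated limit.

It remains to show that the terms with $l\ge2$ vanish. Put $\mathsf S=S^1_jS^1_k$. From \eqref{Eq:Back} and \eqref{Eq:Forward},
\[
Z^{l+1}_k\nabla F_j=N^{-1}(h^l_j\cdot h^l_k)\,g^{l+1}_j+N^{-1/2}W^{l+1}S^l_kZ^l_k\nabla F_j .
\]
Each $\zeta_k^l$ with $l\geq 2$ is the image of $\zeta^2_k$ under an $\CF$-measurable matrix of norm $O_P(1)$. Since $|\beta^l_k|_\infty\le\kappa$ on $\Omega$, the terms with $l\ge2$ add up to
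\begin{equation}\label{Eq:Rest}
\zeta^2_k\cdot\big(X+N^{-1/2}\,\mathsf Y\,W^2\mathsf S\beta^1_j\big),
\end{equation}
where the vector $X$ and the matrix $\mathsf Y$ are $\CF$-measurable, and $|X|+\|\mathsf Y\|=O_P(\kappa)$.

We have $\zeta^2_k=N^{-1/2}W^2\psi$, where $\psi_i=(\sigma'_k\partial_k\phi)(w_i)$. By \eqref{Eq:Test0}, $h^1_n\cdot\psi=O_P(\sqrt N)$ for every $n\le M$. Choose a maximal linearly independent subfamily of the functions $\sigma_n$. The corresponding vectors $h^1_n$ span the range of $\Pi$, and their Gram matrix divided by $N$ has an invertible limit. Hence $|\Pi\psi|=O_P(1)$.

Write $(\Id-\Pi)\psi=\mu\sqrt N\,e$. Here $0\le\mu\le C$, and $e$ is a unit vector that depends only on $W^1$ and satisfies $\Pi e=0$. Put
\[
\xi=W^2e,\qquad W^\circ=W^2-\xi e^\top,\qquad \beta^\circ=N^{-1/2}(W^\circ)^\top g^2_j=\beta^1_j-(e\cdot\beta^1_j)e .
\]
Then $\xi$ is standard Gaussian and independent of $(\CF,W^\circ)$, and $|\zeta^2_k-\mu\xi|=O_P(1)$. Moreover,
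\[
W^2\mathsf S\beta^1_j-W^\circ\mathsf S\beta^\circ=(e\cdot\mathsf S\beta^1_j)\,\xi+(e\cdot\beta^1_j)\,W^\circ\mathsf Se .
\]
By (G), both scalar factors are $O_P(N^{-1/2})$, so this vector has norm $O_P(1)$. Thus \eqref{Eq:Rest} equals $\mu\,\xi\cdot X^\circ+O_P(\kappa)$, where $X^\circ=X+N^{-1/2}\mathsf YW^\circ\mathsf S\beta^\circ$. The vector $X^\circ$ is independent of $\xi$ and has norm $O_P(\kappa)$. So \eqref{Eq:Rest} is $O_P(\kappa)$, which tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{T:Expand}}

By Lemma \ref{L:Dyn},
\[
\sum_t|v_t/R-\bar u_t|\le C\varpi+\Lambda|F|/R=o_P(1).
\]
Combining this with Lemmas \ref{L:Test}, \ref{L:Evolution} and \ref{L:Coef} gives, under \eqref{Eq:Regime} and uniformly over $\Lambda$-stable rules,
\begin{equation}\label{Eq:General}
R^{-2}\sum_i\phi_{ab}(w_{i,\infty})=\CA_{ab}+R^{-2}\sqrt N\,\mathcal G^N_{ab}+o_P(1).
\end{equation}
For $R=N^{\gamma-1/2}$ with $\gamma\in[3/4,1)$, this is \eqref{Eq:Expand}.

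Training with $\gamma=1$ and labels $\tau y$ is \eqref{Eq:Scaled} with $R=\tau\sqrt N$ and labels $y$. Suppose the last claim of the theorem fails. Then there are $\tau_n\downarrow0$ and widths $N_n$ along which the error probability stays bounded away from zero. The widths can be chosen so large that $\tau_nN_n^{1/4}\to\infty$. This sequence satisfies \eqref{Eq:Regime} and $R^{-2}\sqrt N\to0$, which contradicts \eqref{Eq:General}. \qed

\section{Proofs of Theorems \ref{T:Order} and \ref{T:Unlearn}: Identification of the Training History}\label{A:Order}

In this appendix, $(r_t,u_t)$ is the solution of \eqref{Eq:Linear} with $r_0=y$ and no further input. For SGD on the full dataset, $\sum_{t\ge s}u_t=K^{-1}r_s$. Writing $u\wedge z=uz^\top-zu^\top$, we get
\begin{equation}\label{Eq:Wedge}
\CA=\sum_tu_t\wedge K^{-1}r_t .
\end{equation}
We regard $\CA$ as a matrix-valued quadratic form in $y$.

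An epoch in the order $\pi$ multiplies the residual by a matrix $\Phi_\pi$, which is a product of the factors $\Id-\eta Ke_ae_a^\top$. For $\eta\in(0,\eta_0)$ it is invertible, and its spectral radius is less than one by the proof of Lemma \ref{L:SGD}. Splitting off the first epoch in \eqref{Eq:Wedge} gives
\begin{equation}\label{Eq:Recursion}
\CA^{(\pi_1,\pi_2,\dots)}=\mathcal T_{\pi_1}\CA^{(\pi_2,\pi_3,\dots)},\qquad (\mathcal T_\pi\mathcal Q)(y)=\mathcal B_\pi(y)+\mathcal Q(\Phi_\pi y).
\end{equation}
The coefficients of the quadratic form $\mathcal B_\pi$ and the entries of $\Phi_\pi$ are polynomials in $\eta$. Each $\mathcal T_\pi$ is an affine bijection on quadratic forms, and its iterates converge to its unique fixed point $\CA^\pi$.

\subsection{The Areas Determine the Permutation}

\begin{lemma}\label{L:Distinct}
For all but finitely many $\eta\in(0,\eta_0)$, the $M!$ quadratic forms $\CA^\pi$ are distinct.
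\end{lemma}

\begin{proof}
By \eqref{Eq:Recursion} and Cramer's rule, the coefficients of $\CA^\pi$ are rational in $\eta$. It therefore suffices to show that if $\CA^\pi=\CA^{\pi'}$ for all small $\eta$, then $\pi=\pi'$.

Let $B$ be antisymmetric. Put $O=KB+BK$, which is antisymmetric, and $\Sigma=\frac12(BK^{-1}-K^{-1}B)$, which is symmetric. Then $\frac12OK^{-1}=B+K\Sigma$. Let $\tilde r_t=r_t-\frac12Ku_t$. Since $u_t^\top Ou_t=0$,
\[
\tfrac12u_t^\top OK^{-1}r_t=\tfrac12u_t^\top OK^{-1}\tilde r_t=u_t^\top B\tilde r_t+\tfrac12\big(r_t^\top\Sigma r_t-r_{t+1}^\top\Sigma r_{t+1}\big).
\]
Summing over $t$ and using \eqref{Eq:Wedge},
\begin{equation}\label{Eq:Tele}
\tfrac14\sum_{a,b}O_{ab}\CA^\pi_{ab}=\tfrac12y^\top\Sigma y+\sum_tu_t^\top B\tilde r_t .
\end{equation}

Let $\ell^\pi_{ab}=1$ if $b$ precedes $a$ in $\pi$, and $\ell^\pi_{ab}=0$ otherwise. In an epoch that starts from $r$, the step on example $a$ sees the residual $r-\eta\sum_b\ell^\pi_{ab}r_bKe_b+O(\eta^2|r|)$. Because $r^\top Br=0$, the epoch contributes $-\eta^2q^\pi(r)+O(\eta^3|r|^2)$ to the last sum in \eqref{Eq:Tele}, where
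\[
q^\pi(r)=\sum_{a,b}\ell^\pi_{ab}\,r_b\big[K_{ab}(Br)_a+r_a(BK)_{ab}\big]+\tfrac12\sum_ar_a^2(BK)_{aa}.
\]
Since $\Phi_\pi=\Id-\eta K+O(\eta^2)$, summing over epochs gives
\[
\lim_{\eta\to0}\eta^{-1}\sum_tu_t^\top B\tilde r_t=-\int_0^\infty q^\pi(e^{-sK}y)\,ds .
\]
By \eqref{Eq:Tele}, the integrals for $\pi$ and $\pi'$ agree for all $y$. Replace $y$ by $e^{-tK}y$ and differentiate at $t=0$. We find that $q^\pi=q^{\pi'}$.

The matrix $\ell=\ell^\pi-\ell^{\pi'}$ is antisymmetric, and we have shown that
\[
\sum_{a,b}\ell_{ab}\,r_b\big[K_{ab}(Br)_a+r_a(BK)_{ab}\big]=0
\]
for all $r$ and all antisymmetric $B$. Taking $r=e_b$ and $B=e_a\wedge e_b$ gives $\ell_{ab}K_{ab}=0$. So the first summand drops out. In what remains, the coefficient of $r_ar_b$ is $\ell_{ab}O_{ab}$. Since $K$ is positive definite, $B\mapsto KB+BK$ is a bijection of the antisymmetric matrices. Hence $O_{ab}$ is arbitrary, $\ell=0$, and $\pi=\pi'$.
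\end{proof}

\begin{lemma}\label{L:Atoms}
Let $\eta$ be as in Lemma \ref{L:Distinct}. Under random reshuffling, the law of $\CA^{\bpi}(y)$ has no atoms for almost every $y$.
\end{lemma}

\begin{proof}
We use the standard maximal atom argument for self-similar measures. Let $\nu$ be the law of the quadratic form $\CA^{\bpi}$. If $\nu$ has atoms, let $\mathcal M$ be the finite nonempty set of atoms of maximal mass. By \eqref{Eq:Recursion}, $\nu\{\mathcal Q\}$ is the average over $\pi$ of $\nu\{\mathcal T_\pi^{-1}\mathcal Q\}$. So $\mathcal T_\pi^{-1}\mathcal M\subset\mathcal M$, and each $\mathcal T_\pi$ permutes $\mathcal M$. The only periodic point of $\mathcal T_\pi$ is $\CA^\pi$. Hence $\mathcal M=\{\CA^\pi\}$ for every $\pi$, contrary to Lemma \ref{L:Distinct}.

Two independent transcripts therefore almost surely give different quadratic forms. Different forms agree only on a Lebesgue null set of labels. By Fubini's theorem, for almost every $y$, two independent copies of $\CA^{\bpi}(y)$ differ almost surely. This is the claim.
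\end{proof}

\subsection{Proof of Theorem \ref{T:Order}}

By Lemma \ref{L:SGD}, all transcripts define stable rules with a common $\Lambda$ and the full retained set. For Cases 2--4, choose $\eta$ as in Lemma \ref{L:Distinct}. For almost every $y$, the matrices $\CA^\pi(y)$ are then distinct and Lemma \ref{L:Atoms} applies.

\emph{Case 1.} By convexity, the distance between the joint law and the product of its marginals is at most the supremum of $\TV(\theta_\infty,\theta'_\infty)$ over pairs of transcripts. This tends to zero by Theorem \ref{T:Hide}.

\emph{Case 2.} Choose $a,b$ with $\CA^\pi_{ab}\ne\CA^{\pi'}_{ab}$. By \eqref{Eq:Expand} and the central limit theorem, $\hat\CA_{ab}$ has Gaussian limits with different means under the two orders. Total variation is lower semicontinuous under weak convergence, which gives the claim.

\emph{Case 3.} By \eqref{Eq:Expand}, $\hat\CA-\CA^{\bpi}\to0$ in probability, uniformly in the transcript. This proves the consistency of $\hat\pi$ and the statement on power. If the weights are independent of $\bpi$, the rejection probability is at most $\sup_X\P(|\CA^{\bpi}-X|\le\delta)$, where $X$ ranges over deterministic matrices. By Lemma \ref{L:Atoms}, this supremum tends to zero with $\delta$.

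\emph{Case 4.} This follows from the last statement of Theorem \ref{T:Expand} and the identity $\CA^\pi(\tau y)=\tau^2\CA^\pi(y)$. \qed

\subsection{Proof of Theorem \ref{T:Unlearn}}

Let $\CI=\{1,\dots,M-1\}$. Retraining is stable with retained set $\CI$, by Lemma \ref{L:SGD}.

Training followed by unlearning is also a training rule. Consider the response of its linear model to a single unit input. By Lemma \ref{L:SGD}, the updates before the step \eqref{Eq:Unlearn} have total size bounded uniformly in $n$. So that step and the residual after it are uniformly bounded. From then on Lemma \ref{L:SGD} applies with the set $\CI$. Finally, $\sum_tu_{t,M}=0$ by construction. The rule is therefore stable with retained set $\CI$, with $\Lambda$ independent of $n$. Theorem \ref{T:Hide} gives the first claim.

For retraining, $\CA_{M1}=0$. For unlearning, each step involves one example and $\sum_tu_{t,M}=0$, so
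\[
\CA_{M1}=2\sum_tu_{t,1}\sum_{s<t}u_{s,M}.
\]
The inner sum vanishes after the step \eqref{Eq:Unlearn}. Hence $\CA_{M1}$ is a polynomial in $(\eta,y)$. Its lowest order term in $\eta$ is $2n'\eta^2y_1y_M$, where $n'$ counts the pairs $s<t$ in the first $n$ epochs with $a_s=M$ and $a_t=1$. Since $n\ge2$, we have $n'\ge1$. So $\CA_{M1}\ne0$ for almost every $(\eta,y)$. By Theorem \ref{T:Expand}, for $\gamma\in(3/4,1)$ the statistic $\hat\CA_{M1}$ converges in probability to different constants under the two procedures. Their total variation distance therefore tends to one. \qed

\end{document}
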